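\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator*{\minimize}{minimize\,}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Convergence Proof for Distributed Estimation\\ of Sparse Inverse Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A network of agents can learn a Gaussian graphical model from streaming data even if no agent sees all of the variables. Yao and Sundaram gave an algorithm for this task, together with an error bound and an almost sure rate of convergence. Their analysis imports a Jacobian estimate, spectral bounds for consensus, and a concentration inequality. We give a short proof that uses none of these results. The error bound follows from one scalar identity and the monotonicity of clipping, and convergence follows from a weighted maximum over the agents. The proof also halves the covariance term in the error bound and shows that one communication round per sample is enough.
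\end{abstract}

\section{INTRODUCTION}

In sensor, traffic, and biological networks, measurements arrive over time at different locations, and one wants to know which of the measured quantities depend directly on one another. For Gaussian data, these dependencies are the nonzero entries of the inverse covariance matrix.

The graphical lasso \cite{yuan,banerjee,friedman} estimates this matrix by penalized maximum likelihood. Linearly convergent solvers include a proximal gradient method \cite{gista} and an alternating minimization method \cite{gama}. Yao and Sundaram adapted the latter to streaming data \cite{ogama}, to networks of agents \cite{YS}, and to corrupted data \cite{robust}. Their distributed algorithm is called DGAMA, and the only analysis of it that we know is the one in \cite{YS}. The main error bound there rests on the proof of \cite[Lemma 3]{gista}, which differentiates the map $\Gamma\mapsto\Gamma+\zeta\Gamma^{-1}$, bounds the spectrum of a Kronecker product along a line segment, and applies the mean value inequality. To pass from the error bound to convergence, \cite{YS} uses spectral results on averaging with stubborn agents (see, e.g., \cite{ghaderi}), a convolution lemma from \cite{nedic}, and a concentration inequality from \cite{ogama}.

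In this paper, we prove both theorems and both corollaries of \cite{YS} from first principles, each in a slightly stronger form. There are two simplifications. First, we compare two dual updates directly on their eigenvectors, so that no derivative or intermediate matrix appears. Second, we measure each agent's covariance estimate against the fixed true covariance in a weighted maximum norm. This removes the consensus matrix, its spectrum, the increments of the sample covariance, and the lower bound on the number of communication rounds.

The tools are classical, and our contribution is the shorter route that they give. The eigenvector comparison is the standard argument that Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm; see \cite{kittaneh}, \cite[Sec. VII.5]{bhatia}, and \cite{wihler}. We treat clipping as projection onto a box, as in \cite[Sec. 4.1]{gama}, and use the observation of \cite{crandall} that monotone maps commuting with translations are nonexpansive. Weights determined by the distance to an absorbing set come from dynamic programming \cite{tseng}.

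\section{PROBLEM FORMULATION}

Let $X_1,X_2,\ldots\in\mathbb{R}^p$ be independent samples of a Gaussian vector $(x_1,\ldots,x_p)$ with mean zero and covariance $S^*\succ0$. The sample covariance at time $t$ is $S_t=\frac1t\sum_{\tau=1}^tX_\tau X_\tau^T$. We write $A(l,m)$ for an entry of a matrix $A$, and $\|A\|_F$ for its Frobenius norm.

For a penalty $\lambda\geq0$, let $\Omega^*$ be the solution of
\begin{equation}\label{eq:GL}
\minimize_{\Omega\succ0}\,-\log\det\Omega+\trace(S^*\Omega)+\lambda\sum_{l,m}|\Omega(l,m)|,
\end{equation}
and let $\Gamma^*=(\Omega^*)^{-1}$, as in \cite[Sec. V]{YS}.

The agents $1,\ldots,n$ are the vertices of a connected undirected graph, and $\mathcal{N}_i$ consists of agent $i$ and its neighbors. Each agent measures some of the variables and shares these measurements with its neighbors. Every agent seeks to estimate the whole matrix $\Gamma^*$.

\section{Background}

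Let $\mathcal{C}_\lambda(z)=\min(\max(z,-\lambda),\lambda)$, applied to matrices entry by entry. Given a symmetric matrix $S$ and a step size $\zeta>0$, the dual update of \cite{gama} is
\begin{equation}\label{eq:T}
T_S(\Gamma)=S+\mathcal{C}_\lambda(\Gamma+\zeta\Gamma^{-1}-S).
\end{equation}
The target is a fixed point \cite[Lemma 3.1]{gama}:
\begin{equation}\label{eq:fixed}
T_{S^*}(\Gamma^*)=\Gamma^*.
\end{equation}
Indeed, the optimality condition for \eqref{eq:GL} says that $(\Gamma^*-S^*)(l,m)$ lies in $[-\lambda,\lambda]$ and equals $\lambda\sign\Omega^*(l,m)$ when $\Omega^*(l,m)\neq0$. Adding $\zeta\Omega^*(l,m)$ to this entry therefore either does nothing or pushes it outward from an endpoint, and $\mathcal{C}_\lambda$ undoes the push.

\section{Communication Protocol and Distributed Algorithm}

We recall DGAMA in the entrywise form used in \cite[Sec. V-B]{YS}. For each sample, the agents perform $W\geq1$ synchronous rounds of communication and then $K\geq1$ dual updates.

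\begin{definition}
Agent $i$ is a \textit{leader} for the entry $(l,m)$ if each of $x_l$ and $x_m$ is measured by some agent in $\mathcal{N}_i$, and a \textit{follower} otherwise. The variables are \textit{jointly observable} if every entry has a leader.
\end{definition}

Agent $i$ keeps a covariance estimate $S_{i,t}^w$, with $S_{i,0}^W=0$ and $S_{i,t}^0=S_{i,t-1}^W$. In round $w\in\{1,\ldots,W\}$ of time $t\geq1$, it sets
\begin{equation}\label{eq:com}
S_{i,t}^w(l,m)=
\begin{cases}
S_t(l,m) & \text{(leader)},\\[2pt]
\dfrac{1}{|\mathcal{N}_i|}\displaystyle\sum_{j\in\mathcal{N}_i}S_{j,t}^{w-1}(l,m) & \text{(follower)}.
\end{cases}
\end{equation}
The dual variable starts at a chosen time $t_0$ from $\Gamma_{i,t_0}^K=S_{i,t_0}^W+\lambda I_p$. For $t>t_0$ and $k\in\{1,\ldots,K\}$,
\begin{equation}\label{eq:dgama}
\Gamma_{i,t}^0=\Gamma_{i,t-1}^K,\qquad
\Gamma_{i,t}^k=T_{S_{i,t}^W}(\Gamma_{i,t}^{k-1}).
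\end{equation}
All of these matrices are symmetric. The following is the hypothesis of \cite[Theorem 1]{YS}.

\begin{assumption}\label{as:ab}
The step size $\zeta>0$ is constant, and there are numbers $0<a<b$ such that the eigenvalues of $\Gamma^*$ and of every iterate $\Gamma_{i,t}^k$ lie in $[a,b]$.
\end{assumption}

\section{Convergence Analysis}

We state the results here and prove them in the Appendix. Throughout, let
\[
\beta=\max\left\{\left|1-\frac{\zeta}{a^2}\right|,\left|1-\frac{\zeta}{b^2}\right|\right\},
\qquad \kappa=\sum_{k=1}^{K}\beta^{K-k},
\]
and let $\varepsilon_t=t^{-1/2}\log t$ for $t\geq2$. Note that $\beta<1$ exactly when $\zeta<2a^2$.

All almost sure statements hold on a single event of probability one that depends only on the data. Thus $a$, $b$, and $\zeta$ may depend on the sample path. The constants in our almost sure $O(\cdot)$ bounds may depend on the path and on the parameters, but not on $t$.

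\subsection{Error Bound for the Dual Variables}

The main result is deterministic.

\begin{theorem}\label{thm:dual}
Under Assumption \ref{as:ab}, for every agent $i$ and all $t\geq s\geq t_0$,
\begin{multline}\label{eq:main}
\|\Gamma_{i,t}^K-\Gamma^*\|_F\leq\beta^{K(t-s)}\|\Gamma_{i,s}^K-\Gamma^*\|_F\\
+\kappa\sum_{\tau=s+1}^{t}\beta^{K(t-\tau)}\|S_{i,\tau}^W-S^*\|_F.
\end{multline}
\end{theorem}

Theorem 1 of \cite{YS} is the case $s=t_0$, with $2\kappa$ in place of $\kappa$.

\subsection{Convergence of the Covariance Estimates}

We next control the covariance errors in \eqref{eq:main}.

\begin{theorem}\label{thm:cov}
Suppose the variables are jointly observable. Then, for every $W\geq1$ and every agent $i$,
\[
\|S_{i,t}^W-S^*\|_F=O(\varepsilon_t)\quad\text{almost surely.}
\]
\end{theorem}

This contains \cite[Theorem 2]{YS}, which gives convergence under the condition $c\sigma^W<1$, for certain network constants $c\geq1$ and $\sigma\in[0,1)$.

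\subsection{Convergence of the Dual Variables}

The two theorems together give convergence of the algorithm.

\begin{corollary}\label{cor:conv}
Suppose the variables are jointly observable and Assumption \ref{as:ab} holds with $\zeta<2a^2$. Then, for all $W,K\geq1$ and every agent $i$,
\[
\|\Gamma_{i,t}^K-\Gamma^*\|_F=O(\varepsilon_t)\quad\text{almost surely.}
\]
\end{corollary}

This contains \cite[Corollary 1]{YS}, which gives convergence when $\zeta<a^2$ and $c\sigma^W<1$. We also recover the explicit rate bound of that paper.

\begin{corollary}\label{cor:rate}
Suppose the variables are jointly observable and Assumption \ref{as:ab} holds. Let $\Delta\in(0,\frac12)$ and $\mu=40p\max_jS^*(j,j)$. Almost surely there is a time $\bar t\geq t_0$ such that, for every agent $i$ and all $t>\bar t$,
\begin{multline}\label{eq:rate}
\|\Gamma_{i,t}^K-\Gamma^*\|_F\leq\beta^{K(t+1-\bar t)}\|\Gamma_{i,\bar t}^K-\Gamma^*\|_F\\
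+\kappa\mu\sum_{\tau=\bar t+1}^{t}\beta^{K(t-\tau)}\tau^{\Delta-1/2}.
\end{multline}
\end{corollary}

The bound in \cite[Corollary 2]{YS} is obtained from \eqref{eq:rate} by doubling the second term and adding nonnegative terms involving $c\sigma^W$.

\section{Conclusion}

We gave a self-contained proof of the error bound and convergence guarantees of DGAMA. The optimization step and the communication step each reduce to a scalar recursion, and one elementary lemma turns both recursions into rates. In particular, the convergence guarantees hold for any positive numbers of communication rounds and optimization steps per sample.

\begin{thebibliography}{99}

\bibitem{yuan}
M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika}, 94(1):19--35, 2007.

\bibitem{banerjee}
O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{Journal of Machine Learning Research}, 9:485--516, 2008.

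\bibitem{friedman}
J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9:432--441, 2008.

\bibitem{gista}
D. Guillot, B. Rajaratnam, B. T. Rolfs, A. Maleki, and I. Wong. Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532, 2012.

\bibitem{gama}
O. Dalal and B. Rajaratnam. G-AMA: Sparse Gaussian graphical model estimation via alternating minimization. arXiv:1405.3034, 2014.

\bibitem{ogama}
T. Yao and S. Sundaram. Online estimation of sparse inverse covariances. In \emph{American Control Conference}, 2021.

\bibitem{YS}
T. Yao and S. Sundaram. Distributed estimation of sparse inverse covariances. arXiv:2109.12020, 2021.

\bibitem{robust}
T. Yao and S. Sundaram. Robust online covariance and sparse precision estimation under arbitrary data corruption. arXiv:2309.08884, 2023.

\bibitem{ghaderi}
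J. Ghaderi and R. Srikant. Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate. \emph{Automatica}, 50(12):3209--3215, 2014.

\bibitem{nedic}
A. Nedi\'c, A. Ozdaglar, and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. \emph{IEEE Transactions on Automatic Control}, 55(4):922--938, 2010.

\bibitem{kittaneh}
F. Kittaneh. On Lipschitz functions of normal operators. \emph{Proceedings of the American Mathematical Society}, 94(3):416--418, 1985.

\bibitem{bhatia}
R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{wihler}
T. P. Wihler. On the H\"older continuity of matrix functions for normal matrices. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 10(4), Article 91, 2009.

\bibitem{crandall}
M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78(3):385--390, 1980.

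\bibitem{tseng}
P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \emph{Operations Research Letters}, 9(5):287--297, 1990.

\end{thebibliography}

\appendix

\subsection{Proof of Theorem \ref{thm:dual}}

We first bound the effect of a single update.

\begin{lemma}\label{lem:step}
Let $A,B,S,R$ be symmetric $p\times p$ matrices, with the eigenvalues of $A$ and $B$ in $[a,b]$. Then
\[
\|T_S(A)-T_R(B)\|_F\leq\beta\|A-B\|_F+\|S-R\|_F.
\]
\end{lemma}

\begin{proof}
Let $D=(A+\zeta A^{-1})-(B+\zeta B^{-1})$. If $Au=xu$ and $Bv=yv$ with $u,v\neq0$, then
\begin{align*}
u^TDv&=\Big(x+\frac{\zeta}{x}-y-\frac{\zeta}{y}\Big)u^Tv\\
&=\Big(1-\frac{\zeta}{xy}\Big)u^T(A-B)v.
\end{align*}
Since $a^2\leq xy\leq b^2$, we have $|1-\zeta/(xy)|\leq\beta$. Squaring and summing over $u$ and $v$ in orthonormal eigenbases of $A$ and $B$ gives $\|D\|_F\leq\beta\|A-B\|_F$.

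The matrix $T_S(A)$ is obtained by applying
\[
g(z,r)=\min(\max(z,r-\lambda),r+\lambda)
\]
to corresponding entries $z$ of $A+\zeta A^{-1}$ and $r$ of $S$. The function $g$ is nondecreasing in each argument, and $g(z+\delta,r+\delta)=g(z,r)+\delta$. So if both arguments move by at most $\delta$, the value moves by at most $\delta$. With absolute values and inequalities taken entrywise, this gives
\[
|T_S(A)-T_R(B)|\leq|D|+|S-R|.
\]
Taking Frobenius norms completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:dual}}
By \eqref{eq:fixed}, \eqref{eq:dgama}, and Lemma \ref{lem:step}, for $t>t_0$ and $1\leq k\leq K$,
\[
\|\Gamma_{i,t}^k-\Gamma^*\|_F\leq\beta\|\Gamma_{i,t}^{k-1}-\Gamma^*\|_F+\|S_{i,t}^W-S^*\|_F.
\]
Chaining these $K$ inequalities yields
\begin{multline}\label{eq:rec}
\|\Gamma_{i,t}^K-\Gamma^*\|_F\leq\beta^K\|\Gamma_{i,t-1}^K-\Gamma^*\|_F\\
+\kappa\|S_{i,t}^W-S^*\|_F,
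\end{multline}
and \eqref{eq:main} follows by induction on $t$, starting from $t=s$.

\subsection{Proof of Theorem \ref{thm:cov}}

We use two standard facts, and include their proofs.

\begin{lemma}\label{lem:rec}
If $0\leq\alpha<1$ and $0\leq z_t\leq\alpha z_{t-1}+O(\varepsilon_t)$, then $z_t=O(\varepsilon_t)$.
\end{lemma}

\begin{proof}
Fix $q\in(\alpha,1)$ and let $y_t=z_t/\varepsilon_t$. Since $\varepsilon_{t-1}/\varepsilon_t\to1$, there is a constant $C$ such that, for all large $t$,
\[
y_t\leq qy_{t-1}+(1-q)C\leq\max\{y_{t-1},C\}.
\]
Hence $y_t$ is bounded.
\end{proof}

\begin{lemma}\label{lem:lln}
Almost surely, $\|S_t-S^*\|_F=O(\varepsilon_t)$.
\end{lemma}

\begin{proof}
Fix $(l,m)$. The variable $x_lx_m-S^*(l,m)$ has mean zero. Its moment generating function $\phi$ is finite near $0$, because $|x_lx_m|\leq\max\{x_l^2,x_m^2\}$ and $x_l,x_m$ are Gaussian. Thus $\phi(\theta)=1+O(\theta^2)$ as $\theta\to0$, and $Z_t=\sqrt t\,(S_t-S^*)(l,m)$ satisfies
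\[
\mathbb{E}\,e^{\pm Z_t}=\phi(\pm t^{-1/2})^t=O(1)\quad\text{as }t\to\infty.
\]
Markov's inequality gives $\mathbb{P}(|Z_t|>2\log t)=O(t^{-2})$. By the Borel--Cantelli lemma, almost surely every entry of $S_t-S^*$ has absolute value at most $2\varepsilon_t$ for all large $t$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:cov}}
Fix an entry $(l,m)$. Let $d_i$ be the graph distance from agent $i$ to the nearest leader, which is finite by connectivity and joint observability. Give agent $i$ the weight
\[
h_i=2-n^{-d_i}\in[1,2).
\]
For a follower $i$, the set $\mathcal{N}_i$ has at most $n$ members, including $i$ and some $j$ with $d_j=d_i-1$. The average of $n^{-d_j}$ over $j\in\mathcal{N}_i$ is therefore at least $\frac{n+1}{n}\,n^{-d_i}>n^{-d_i}$. As there are finitely many followers, there is a $\rho\in(0,1)$ such that
\begin{equation}\label{eq:weights}
\frac{1}{|\mathcal{N}_i|}\sum_{j\in\mathcal{N}_i}h_j\leq\rho h_i\quad\text{for every follower }i.
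\end{equation}

Let $M_t^w=\max_i|(S_{i,t}^w-S^*)(l,m)|/h_i$. After round $w\geq1$ of \eqref{eq:com}, a leader's error in this entry is at most $\|S_t-S^*\|_F$. A follower's error is at most the average of $h_jM_t^{w-1}$ over $j\in\mathcal{N}_i$, hence at most $\rho h_iM_t^{w-1}$ by \eqref{eq:weights}. Therefore
\[
M_t^w\leq\max\{\rho M_t^{w-1},\|S_t-S^*\|_F\}.
\]
Applying this for $w=1,\ldots,W$, with $M_t^0=M_{t-1}^W$, gives
\[
M_t^W\leq\rho^WM_{t-1}^W+\|S_t-S^*\|_F.
\]
By Lemmas \ref{lem:rec} and \ref{lem:lln}, $M_t^W=O(\varepsilon_t)$ almost surely. Since $h_i<2$ and there are only $p^2$ entries, the theorem follows.

\subsection{Proof of Corollary \ref{cor:conv}}

By Theorem \ref{thm:cov}, the last term of \eqref{eq:rec} is almost surely $O(\varepsilon_t)$. Apply Lemma \ref{lem:rec} with $\alpha=\beta^K<1$.

\subsection{Proof of Corollary \ref{cor:rate}}

Note that $\varepsilon_t=o(t^{\Delta-1/2})$ and $\mu>0$.

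If $\beta<1$, Corollary \ref{cor:conv} gives a time $\bar t\geq t_0$ such that $\|\Gamma_{i,t}^K-\Gamma^*\|_F\leq\mu t^{\Delta-1/2}$ for all $i$ and all $t>\bar t$. Since $\kappa\geq1$, the term $\tau=t$ on the right of \eqref{eq:rate} is already at least this large.

If $\beta\geq1$, Theorem \ref{thm:cov} gives a time $\bar t\geq t_0$ such that $\|S_{i,\tau}^W-S^*\|_F\leq\mu\tau^{\Delta-1/2}$ for all $i$ and all $\tau>\bar t$. Substituting this into \eqref{eq:main} with $s=\bar t$, and using $\beta^{K(t-\bar t)}\leq\beta^{K(t+1-\bar t)}$, gives \eqref{eq:rate}.

\end{document}
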